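# On the Limits of Tree-based Heuristics for the Constrained Least-cost Tour Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constrained Least-cost Tour problem asks for a cheapest closed walk from a given origin whose weight lies in a given range. The Déjà Vu heuristic of O'Hara, Ramanujan and Damoulas walks along one spanning tree and repeats one edge. We determine how far this approach can be taken when edges are short: each weighs at most half the lower threshold and at most half the width of the range.

The worst-case ratio of Déjà Vu is then exactly 2, and it falls to $\mathrm e/(\mathrm e-1)$ as edges shrink. With $k$ trees designed for one origin, and edges short enough in terms of $k$, the best ratio is $1+\Theta(1/k)$. With one tree shared by all origins of an $n$-vertex graph, it is $\Theta(n/\log n)$. If every origin is assigned one tree from a shared collection, then any constant ratio requires $n^{\Omega(1)}$ trees, even for polynomially bounded data. For such data, $O(\log n)$ trees suffice if they are assigned by the requested weight instead. The lower bounds are unconditional and hold on outerplanar graphs.

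## 1 Introduction

A service that recommends running routes with low air pollution must answer many requests on one road network. Each runner names a starting point and a range of acceptable distances. O'Hara, Ramanujan and Damoulas [1] model such a request as the Constrained Least-cost Tour (CLT) problem, in which the weight of an edge is its length and the cost is the pollution along it. They prove that CLT is $\mathcal{NP}$-hard and propose the Déjà Vu heuristic (DjV), which walks along the least-cost tree of the origin, repeats an edge, and walks back. They report errors near 1% but give no worst-case guarantee.

Suppose the operator of the service wishes to improve on DjV. They could seek cleaner routes by storing a few well-chosen trees for each origin. They could also save space by letting origins share trees. We find the limits of both ideas, as summarised in Table 1.

**Table 1.** Worst-case ratios for $q$-fine requests (Definition 1), with $q$ fixed in the last three rows.

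| Trees available | Ratio | Result |
|---|---|---|
| Least-cost tree of the origin, used as in DjV | exactly $\rho_q=\big(1-(1+1/q)^{-q}\big)^{-1}$ | Theorem 1 |
| Best $k$ trees for one origin, $q\ge k$ | $1+\Theta(1/k)$ | Theorem 2 |
| Best single tree for all origins | $\Theta(n/\log n)$ | Theorems 3, 4 |
| Best $k$ shared trees, one assigned to each origin, $k$ fixed | $n^{1/k}$ up to logarithmic factors | Theorem 3, Corollary 2 |
| One shared tree per doubling of the requested weight | at most 4 | Corollary 1 |

Sharing trees is most closely related to approximating distances by trees. One tree preserves all distances with optimal stretch $\Theta(n)$ [2]. If each vertex must pick one of $k$ trees, the optimal stretch is $n^{1/k}$ up to logarithmic factors [3, 4]. Lower bounds are also known when each pair may pick its tree [5].

These lower bounds do not transfer to CLT, because a runner has no fixed destination and any sufficiently clean edge will do. Up to constant factors, a tree need only preserve the distance from each vertex to each member of a nested chain of sets. Plaxton [6] obtains a constant factor for such chains in a metric space when distances are *summed* over the vertices. Goel and Post [7] obtain a constant factor with one tree for a single sink and all concave costs. Our requirement is imposed on every origin separately. It also differs from prioritized distortion [8], which concerns specified pairs of vertices.

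The paper proceeds as follows. Section 3 gives a formula for the continuous relaxation of CLT. Section 4 finds the exact ratio of DjV, and shows that the procedure of [1] for evaluating the relaxation does not always return a lower bound. Section 5 treats several trees for one origin, and Section 6 treats shared trees. Two constructions that match our lower bounds are proved in the appendix.

## 2 Problem definition

Let $G$ be a connected undirected graph with $n\ge2$ vertices, positive integer weights $w$ and positive costs $c$ on the edges. Our examples use rational costs, which can be scaled to integers. The *density* of an edge is $\lambda(e)=c(e)/w(e)$. We write $d$ for least-cost distance in $G$. For a tree $T$, we write $T[u,v]$ for its $u$–$v$ path and $d_T(u,v)$ for the cost of that path.

A *request* is a triple $(s,W_1,W_2)$, where $s$ is the origin and $W_1\le W_2$ are positive integers. We allow $W_2=\infty$. A *tour* is a closed walk from $s$, and its cost and weight count edges with multiplicity. It is *weight-feasible* if its weight lies in $[W_1,W_2]$. Let OPT be the least cost of a weight-feasible tour, and put $H=W_1/2$.

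**Definition 1.** For an integer $q\ge1$, a request is *$q$-fine* if $2w(e)\le\min\{W_1/q,\;W_2-W_1\}$ for every edge $e$. It is *fine* if it is 1-fine.

Some assumption of this kind is needed, since DjV returns no tour when $W_1=W_2$ is odd [1].

**Definition 2.** A tour *follows* a spanning tree $T$ if it is obtained from a closed walk from $s$ in $T$, possibly of length zero, by inserting detours $x,y,x$ at vertices $x$ of that walk. The edge $xy$ may be any edge of $G$. The tree *serves* a request *within $\alpha$* if some weight-feasible tour that follows it costs at most $\alpha\cdot\mathrm{OPT}$.

Every tour of DjV follows the least-cost tree, but the definition also permits branching and many repeated edges. If a tour follows $T$ and uses an edge $e$, then for some endpoint $x$ of $e$ it traverses every edge of $T[s,x]$ at least twice.

## 3 Continuous relaxation

In the continuous relaxation, a tour may turn back inside an edge, paying cost and weight in proportion. We describe its optimum with Lagrangian lengths, as is usual for constrained paths [9]. For $\mu>0$ and an edge $f$, let
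$$\ell_\mu(f)=\max\{0,\;c(f)-\mu w(f)\}.$$
A *ray* $(P,e)$ consists of an edge $e$, the *head*, and a path $P$ from $s$ to an endpoint of $e$, the *tail*. Its *value at $H$* is $\lambda(e)H+\ell_{\lambda(e)}(P)$. Let $F(H)$ be the least value of a ray.

**Lemma 1.** For a $q$-fine request and a ray $(P,e)$, there is a weight-feasible tour of cost at most $2(1+1/q)\lambda(e)H+2\ell_{\lambda(e)}(P)$ that follows every spanning tree containing $P$.

*Proof.* Put $\mu=\lambda(e)$. Walk along $P$ and then back and forth on $e$. A traversal of $f$ costs at most $\mu w(f)+\ell_\mu(f)$, and $\ell_\mu(e)=0$. So an initial part of weight $x$ costs at most $\mu x+\ell_\mu(P)$. Stop at the first vertex where the weight is at least $H$, and retrace the walk. The weight at the stop is less than $H+\max_f w(f)$, which is at most both $(1+1/q)H$ and $W_2/2$. ∎

**Lemma 2.** The continuous relaxation has optimum $2F(H)$, so $2F(H)\le\mathrm{OPT}$. Moreover, $F(H)$ is attained by a ray with $w(P)\le H$.

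*Proof.* Stopping the walk above at weight exactly $H$ turns a ray into a continuous tour that costs at most twice its value.

Conversely, take a continuous tour of weight at least $2H$. Its first and last parts of weight $H$ do not overlap, so one of them, read from $s$, is a walk $\omega$ of at most half the cost. Let $e$ have the least density among the edges that $\omega$ uses. Before first entering $e$, the walk traverses all edges of some path $P$ from $s$ to an endpoint of $e$. Then $w(P)\le H$ and $c(\omega)\ge\lambda(e)H+\ell_{\lambda(e)}(P)$.

Applying both conversions to an optimal ray gives the last assertion. ∎

## 4 The Déjà Vu heuristic

DjV computes the least-cost tree of $s$. For an edge $e$, let $\Pi$ be the tree path to its nearer endpoint. If $2w(\Pi)+2w(e)\le W_2$, then DjV forms a candidate that traverses $\Pi$ twice and repeats $e$. The multiplicity of $e$ is the least positive even number that brings the weight to at least $W_1$. The cheapest candidate is returned. For a fine request, every candidate is weight-feasible.

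**Theorem 1.** On $q$-fine requests, DjV returns a tour of cost at most $\rho_q\cdot\mathrm{OPT}$. No smaller constant is valid, even on outerplanar graphs with $W_2=\infty$.

Here $\rho_1=2$ and $\rho_q\to\mathrm e/(\mathrm e-1)$. The limit is familiar from multislope ski rental [10], which also trades fixed costs against rates.

*Proof.* Let $d(s,e)$ be the distance from $s$ to the nearer endpoint of $e$, and define
$$a=a(s,H)=\min_e\big\{d(s,e)+c(e)\lceil H/w(e)\rceil\big\}.$$
If a minimising edge yields a candidate, that candidate costs at most $2a$. Otherwise its path $\Pi$ has weight greater than $W_2/2-w(e)\ge H$. The edge of $\Pi$ on which the weight first reaches $H$ then yields a candidate of cost at most $2c(\Pi)\le2a$. So the upper bound follows from the next claim.

**Claim 1.** $2a\le\rho_q\cdot\mathrm{OPT}$.

*Proof.* Fix an optimal tour and put $h=1/q$. Give each traversal of an edge $e$ the *size* $x=w(e)/H\le h$. Let $u$ be the cost of the part of the tour before this traversal, or of the part after it. Then $a\le u+c(e)(1+1/x)$, which gives
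$$c(e)\ge\frac{x(a-u)}{1+x}\qquad\text{and}\qquad a-u-c(e)\le\frac{a-u}{1+x}.\tag{1}$$

The sizes sum to at least 2. Consider the traversal at which their running sum first reaches 1, and let it have edge $e$ and size $x$. We can write $x=y+y'$ with $y,y'\ge0$, so that the earlier traversals have total size $1-y$ and the later ones have total size at least $1-y'$. Let these two parts cost $a-r$ and $a-r'$.

Numbers $x_i\in[0,h]$ with sum at least $1-y$ satisfy
$$\prod_i(1+x_i)\ge(1+h)^{q-1}(1+h-y).$$
Indeed, we may assume that the sum equals $1-y$. Moving two of the numbers apart lowers the product, so we may also assume that at most one lies strictly between 0 and $h$.

Iterating the second inequality of (1) from each end of the tour now gives
$$r\le\frac{a}{(1+h)^{q-1}(1+h-y)},\qquad r'\le\frac{a}{(1+h)^{q-1}(1+h-y')}.$$
The first inequality of (1) gives $c(e)\ge x\max\{r,r'\}/(1+x)\ge(yr+y'r')/(1+x)$. Therefore
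$$2a-\mathrm{OPT}=r+r'-c(e)\le r\Big(1-\frac y{1+x}\Big)+r'\Big(1-\frac{y'}{1+x}\Big)\le\frac{2a}{(1+h)^q}.$$
The last step uses $0<1-y/(1+x)\le(1+h-y)/(1+h)$, and the same for $y'$. Rearranging proves the claim. ∎

For the lower bound, let $A$ be a large multiple of $(q+1)^q$, and put $u_i=A\big(1-(q/(q+1))^i\big)$. Take a path $v_0,\dots,v_q$ whose edge $e_i=v_{i-1}v_i$ has weight $A$ and cost
$$u_i-u_{i-1}=\frac{A-u_{i-1}}{q+1}.$$
Join $s$ to each $v_i$ by a spoke of weight 1 and cost $u_i+q+1-i$. The request with $W_1=2qA+4$ and $W_2=\infty$ is $q$-fine.

Reaching $v_i$ through spoke $j\ne i$ costs at least $u_j+q+1-j+|u_i-u_j|$, which exceeds the cost of spoke $i$. Hence the least-cost tree consists of the spokes. A candidate with head $e_i$ must repeat it $2q+2$ times, and so costs at least $2u_{i-1}+2(A-u_{i-1})=2A$. A candidate whose head is a spoke costs at least $W_1\ge2A$.

However, traversing $sv_0$ four times and each $e_i$ twice gives a tour of weight $W_1$ and cost $4(q+1)+2A/\rho_q$. The ratio of DjV therefore tends to $\rho_q$ as $A\to\infty$. ∎

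**Remark.** Lemma 1 of [1] states that an optimal continuous tour induces a path. Its proof takes the tail to be a least-cost path, as does the algorithm derived from it. That choice is not always optimal. In our example the algorithm repeats $e_i$ at least $2q$ times, so it returns at least $2Aq/(q+1)$. For $q=2$ and large $A$, this approaches $\frac65\mathrm{OPT}$ or more, and so is not a lower bound. Lemma 2 gives the correct value using one shortest-path computation per edge.

Claim 1 also shows that a few trees can serve all origins, if the tree is chosen according to $W_1$.

**Corollary 1.** For every graph and every integer $U\ge1$, there are $\lceil\log_2U\rceil+1$ spanning trees such that each fine request with $W_1\le U$ is served within 4 by a tree that depends only on $W_1$.

*Proof.* For each $H'\in\{\frac12,1,2,4,\dots\}$, join a new source to every vertex $x$ at cost $\min_{e\ni x}c(e)\lceil H'/w(e)\rceil$. Take a least-cost tree of the source, delete the source, and extend the remaining forest to a spanning tree of $G$. For every $s$, this tree contains a path that attains $a(s,H')$.

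Given a request, choose $H'$ with $H\le H'<2H$. Walk along that path, repeat the corresponding edge, and stop as in Lemma 1. The resulting tour costs at most $2a(s,H')\le4a(s,H)\le4\,\mathrm{OPT}$. ∎

## 5 Several trees for one origin

We now fix the origin and allow $k$ arbitrary trees. Each request may use whichever tree suits it best.

**Theorem 2.**

(a) For all $k,q\ge1$, there is an outerplanar graph with unit weights and an origin $s$ with the following property. For any $k$ spanning trees, some $q$-fine request from $s$ is served by none of them within $1+\frac1{14(k+1)}$.

(b) For every graph, origin $s$ and $k\ge1$, there are $k$ spanning trees such that each $q$-fine request from $s$ is served by one of them within $(1+O(1/k))(1+1/q)$.

*Proof.* Part (b) is proved in Appendix A. For (a), let $M=100q(k+1)$. The graph is a chain of $k+1$ stages, starting at $s=u_1$. Stage $j$ consists of:

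- a short edge $u_jv_j$ of cost 3;
- a long path from $u_j$ to $v_j$ with $M^j$ edges, each of cost $4/M^j$;
- a pendant edge at $v_j$ of cost $2/M^j$;
- if $j\le k$, a bridge $v_ju_{j+1}$ of cost 4.

Request $j$ has $W_1=4M^j$ and $W_2=\infty$. One feasible tour reaches $u_j$ by short edges and bridges, takes the long path, repeats the pendant edge $2M^j$ times, and returns the same way. Hence $\mathrm{OPT}\le14j-2$.

Call a stage *long* in a spanning tree if the tree omits its short edge. Given $k$ trees, choose a stage $j$ that is not the first long stage of any of them. Let $T$ be one of the trees. It suffices to prove that every weight-feasible tour for request $j$ that follows $T$ costs at least $14j-1$.

If all edges of the tour cost at least $\mu$, and the tour traverses a path $P$ twice, then its cost is at least
$$4M^j\mu+2\big(c(P)-\mu w(P)\big).\tag{2}$$
Note also that $T[s,u_j]$ has fewer than $2M^{j-1}$ edges. We apply the first of the following cases that holds.

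1. The tour uses the bridge of stage $j$. Then it costs at least $2d(s,u_{j+1})=14j$.
2. It uses no edge of stage $j$. Then all its edges cost at least $2/M^{j-1}$, so it costs at least $8M\ge14j$.
3. It avoids the pendant edge of stage $j$. Then (2) with $\mu=4/M^j$ and $P=T[s,u_j]$ gives at least $16+14(j-1)-16/M$.
4. It uses that pendant edge. Take $\mu=2/M^j$ and $P=T[s,v_j]$. If stage $j$ is not long, then $c(P)\ge7j-4$ and $\mu w(P)\le4/M$. If it is long, then so is an earlier stage, and hence $c(P)\ge7j-2$ and $\mu w(P)\le2+4/M$. Either way, (2) is at least $14j-8/M$. ∎

## 6 Sharing trees between origins

Fix $q$. We call a spanning tree an *$\alpha$-home* of $s$ if it serves every $q$-fine request from $s$ within $\alpha$. By Theorem 1, the $n$ least-cost trees give every origin a 2-home. We ask what fewer trees can achieve.

### 6.1 Lower bound

**Theorem 3.** Fix $q\ge1$. The following hold for all sufficiently large $n$, each on some outerplanar graph with unit weights and at most $n$ vertices.

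(a) For fixed $k\ge1$, if $k$ spanning trees give every origin an $\alpha$-home, then $\alpha=\Omega(n^{1/k}/\log n)$.

(b) For a fixed integer $\alpha\ge2$, giving every origin an $\alpha$-home requires $n^{\Omega(1/(\alpha\log^2\alpha))}$ trees. The costs, and the thresholds $W_1$ that force this, are integers bounded by a polynomial in $n$.

The main ingredient is a cycle in which every edge is needed by some request. We nest copies of it in the manner of the lower bounds for distances in [3, 11].

*Proof.* Take integers $R\ge3$ and $L\ge1$, and put
$$N=\lceil R\ln R\rceil,\qquad\gamma_i=(1-1/R)^i,\qquad M=3qR^4.$$
Since $R\ln R\le N\le2(R-1)\ln R$, we have $R^{-2}\le\gamma_N\le R^{-1}$.

The *basic cycle* has vertices $v_0,\dots,v_N$. The edge $v_iv_{i+1}$ costs $\gamma_i/R$ for $0\le i<N$, and the edge $v_Nv_0$ costs $\gamma_N$. Thus the cycle has total cost 1, the arc $v_i,\dots,v_N,v_0$ costs $\gamma_i$, and every edge costs between $R^{-3}$ and $R^{-1}$.

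The graph contains cycles of depths $1,\dots,L$, with a single cycle of depth 1. A cycle of depth $t$ is the basic cycle with costs multiplied by $\sigma_t=M^{-2t}$. Two kinds of edges are attached to it.

- Each of $v_1,\dots,v_N$ has a *bridge* of cost $\sigma_t/M$. The bridge leads to the vertex $v_0$ of a new cycle of depth $t+1$ or, if $t=L$, to a new vertex called a *terminal*.
- Each $v_i$ with $0\le i<N$ has a pendant edge called a *spur*. The spur has *rank* $j=(t-1)N+i$ and cost $\lambda_j=M^{-2L-1-2(LN-j)}$.

There are $N^L$ terminals and at most $4N^L$ vertices. Every edge other than a spur costs at least $\lambda_{LN}=M^{-2L-1}$.

Let $T$ be a spanning tree. It omits exactly one edge $f$ from each cycle. If $f=v_iv_{i+1}$ with $0\le i<N$, we *mark* $v_{i+1}$. If $f=v_Nv_0$, we mark $v_N$ and set $i=0$. In both cases $f$ joins the marked vertex to $v_i$.

The distance in $T$ from the marked vertex to $\{v_0,\dots,v_i\}$ is $\sigma_t\gamma_{i+1}$ in the first case and $\sigma_t(1-\gamma_N)$ in the second. Both are at least $(R-1)c(f)$.

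**Claim 2.** If a terminal $s$ lies below the bridge of a marked vertex, then $T$ is not an $(R-2)$-home of $s$.

*Proof.* Take $t$, $i$ and $f$ from the cycle of that marked vertex, and put $j=(t-1)N+i$. Consider the request from $s$ with $W_1=2\sigma_t/(M\lambda_j)$ and $W_2=\infty$. This $W_1$ is an even integer and is at least $2M^2$, so the request is $q$-fine.

The distance from $s$ to the marked vertex is at most $\sigma_t(M^{-1}+M^{-2}+\cdots)\le2\sigma_t/M$. Crossing $f$ and repeating the spur at $v_i$ a total of $W_1$ times shows that
$$\mathrm{OPT}\le2c(f)+6\sigma_t/M\le2c(f)(1+1/R).$$

Now take a weight-feasible tour that follows $T$.

- If it uses no spur of rank at most $j$, it costs at least $W_1\lambda_{j+1}=2M\sigma_t$.
- If it uses such a spur on another cycle, then that cycle has depth at most $t$. So the tour crosses the bridge above our cycle twice, at cost $2\sigma_{t-1}/M=2M\sigma_t$.
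- Otherwise it uses a spur at one of $v_0,\dots,v_i$, and costs at least $2(R-1)c(f)$.

Since $(R-1)c(f)\le\sigma_t$, the last bound holds in all three cases. Finally, $(R-1)/(1+1/R)>R-2$. ∎

For (a), let $L=k$. Descend from the top cycle, leaving the cycle of depth $t$ by the bridge at the vertex marked by the $t$-th tree. By Claim 2, the terminal we reach has no $(R-2)$-home among the trees. The largest $R$ with $4N^k\le n$ is $\Omega(n^{1/k}/\log n)$.

For (b), let $R=\alpha+2$ and $L=\lfloor\log_N(n/4)\rfloor$. By Claim 2, one tree is an $\alpha$-home of at most $(N-1)^L$ terminals. The number of trees is therefore at least
$$\big(N/(N-1)\big)^L\ge\exp(L/N)=n^{\Omega(1/(\alpha\log^2\alpha))}.$$
After the costs are scaled to integers, all numbers are at most $R^NM^{O(LN)}$. This is polynomial in $n$ for fixed $\alpha$ and $q$. ∎

Part (b) contrasts with Corollary 1. On the same graphs, and for the same polynomial range of thresholds, $O(\log n)$ trees achieve ratio 4 when they are assigned by $W_1$.

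### 6.2 Upper bounds

Define the *priority* of a vertex $x$ as $p(x)=-\min_{e\ni x}\lambda(e)$.

**Lemma 3.** Suppose that for every vertex $v$ there is a vertex $y$ with $p(y)\ge p(v)$ and $d_T(s,y)\le\beta\,d(s,v)$. Then $T$ serves every fine request from $s$ within $\beta+2$.

*Proof.* An optimal tour contains an edge of density at most $\mathrm{OPT}/W_1$, and an endpoint $v$ of that edge has $d(s,v)\le\mathrm{OPT}/2$. The corresponding $y$ is incident with an edge $e$ of no greater density. Lemma 1, applied to $(T[s,y],e)$ with $q=1$, gives a tour of cost at most $(2+\beta)\mathrm{OPT}$. ∎

A minimum spanning tree gives $\beta=n-1$, which cannot be improved if we insist that $y=v$. The freedom to choose $y$ saves a logarithmic factor.

**Lemma 4.** For any priorities $p:V(G)\to\mathbb R$, there is a spanning tree $T$ with the following property. For all $u,v$, some vertex $y$ has $p(y)\ge p(v)$ and
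$$d_T(u,y)\le(3+o(1))\frac n{\ln n}\,d(u,v).$$

The proof is in Appendix B. Together with Lemma 3, it shows that Theorem 3(a) is tight for $k=1$.

**Theorem 4.** Every graph has a spanning tree that serves all fine requests, from all origins, within $(3+o(1))\,n/\ln n$.

For larger $k$ we use a theorem of Abraham et al. [4]. For every $X\subseteq V(G)$ and $t\ge1$, there is a spanning tree $T$ such that at least $|X|^{1-1/t}$ vertices $s\in X$ satisfy $d_T(s,v)\le O(t\log\log n)\,d(s,v)$ for all $v\in V(G)$.

Take $t=\lceil2n^{1/k}\ln n\rceil$. One application leaves at most $|X|(\ln n)/t\le|X|/(2n^{1/k})$ vertices of $X$ uncovered, so $k$ applications cover every vertex. Lemma 3 then gives the following.

**Corollary 2.** In every graph, $k$ spanning trees suffice to give each origin an $O(n^{1/k}\log n\log\log n)$-home.

## 7 Final remarks

For requests with short edges, we have found the exact ratio of Déjà Vu and the limits of improving it by adding or sharing trees. Our lower bounds concern tours that follow trees. They do not bound the running time of other algorithms, and they do not address the simple-cycle variant of [1].

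Two questions remain. First, the example for Theorem 3(a) uses numbers that are superpolynomial in $n$, and we do not know the best ratio of one shared tree for polynomially bounded data. Second, for $k\ge2$, Theorem 3 assumes that each origin commits to one tree. We do not know whether a constant number of shared trees gives a constant ratio when the choice may depend on the whole request.

## References

1. P. O'Hara, M. S. Ramanujan and T. Damoulas. On the Constrained Least-cost Tour Problem. arXiv:1906.07754, 2019.
2. Y. Rabinovich and R. Raz. Lower bounds on the distortion of embedding finite metric spaces in graphs. *Discrete & Computational Geometry* 19, 1998.
3. Y. Bartal, N. Fandina and O. Neiman. Covering metric spaces by few trees. *Journal of Computer and System Sciences*, 2022.
4. I. Abraham, S. Chechik, M. Elkin, A. Filtser and O. Neiman. Ramsey spanning trees and their applications. *SODA*, 2018.
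5. Y. Chen, Z. Tan and H. Xu. Lower bounds on tree covers. arXiv:2508.10376, 2025.
6. C. G. Plaxton. Approximation algorithms for hierarchical location problems. *STOC*, 2003.
7. A. Goel and I. Post. One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk. arXiv:1004.2291, 2010.
8. M. Elkin, A. Filtser and O. Neiman. Prioritized metric structures and embedding. arXiv:1502.05543, 2015.
9. G. Y. Handler and I. Zang. A dual algorithm for the constrained shortest path problem. *Networks* 10, 1980.
10. Z. Lotker, B. Patt-Shamir and D. Rawitz. Rent, lease or buy: randomized algorithms for multislope ski rental. arXiv:0802.2832, 2008.
11. Y. Bartal, N. Linial, M. Mendel and A. Naor. On metric Ramsey-type phenomena. *Annals of Mathematics* 162, 2005.
12. G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 1992.
13. N. Alon, R. M. Karp, D. Peleg and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM Journal on Computing* 24, 1995.

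## A Proof of Theorem 2(b)

Fix $0<\varepsilon\le1$. We build $O(1/\varepsilon)$ trees such that, for every $H\in\{\frac12,1,\frac32,\dots\}$, one of them contains the tail of a ray of value at most $(1+3\varepsilon)F(H)$. By Lemmas 1 and 2, this proves the result for $k$ above an absolute constant. Theorem 1 covers smaller $k$. The proof uses the quadratic error of tangent approximation [12], and layers solutions of geometrically growing cost as in [7].

For each $H$, fix an optimal ray with tail $P_H$, head density $\mu_H$ and $w(P_H)\le H$. By optimality, $P_H$ is a shortest path for $\ell_{\mu_H}$. Put $g_H=\mu_HH\le F(H)$ and $\tau_H=\ln(H/\mu_H)$. For $H<H'$, evaluating each of the two rays at the other point gives
$$\mu_{H'}(H'-H)\le F(H')-F(H)\le\mu_H(H'-H).\tag{3}$$
So $\mu_H$ is non-increasing, while $F(H)$ and $\tau_H$ are increasing.

If $g_H\le\varepsilon F(H)$, we use the least-cost tree. Its path to the end of $P_H$ has $\ell_{\mu_H}$-length at most $c(P_H)\le\ell_{\mu_H}(P_H)+g_H$. This gives a ray of value at most $(1+\varepsilon)F(H)$.

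Every other $H$ belongs to a *class* $m\ge1$, defined by
$$2^{m-1}\varepsilon<g_H/F(H)\le2^m\varepsilon.$$
Fix a non-empty class, so that $2^{m-1}\varepsilon<1$, and put $\delta=2^{-m/2}$.

**Selecting rays.** Let $H_1$ be the least member of the class. Let $H_{i+1}$ be the least member, if there is one, with $\tau_{H_{i+1}}\ge\tau_{H_i}+\delta$. We write $P_i,\mu_i,g_i$ for the data of $H_i$.

Let $H$ be in the class, and let $H_i$ be the last selected member with $H_i\le H$. Both $\mu_i/\mu_H$ and $H/H_i$ are less than $\mathrm e^\delta$. By (3), the value of ray $i$ at $H$ is at most
$$F(H)+(\mu_i-\mu_H)(H-H_i)\le F(H)+2\delta^2g_H\le(1+2\varepsilon)F(H).\tag{4}$$

**Grouping rays.** Let $H=H_i$ and $H'=H_{i+\lceil3/\delta\rceil}$. They are in the same class, so $g_{H'}\ge g_H/2$. Since $H^2=g_H\exp(\tau_H)$, we get $(H'/H)^2\ge\mathrm e^3/2>4$. Now (3) gives
$$F(H')-F(H)\ge g_{H'}/2\ge2^{m-2}\varepsilon F(H').$$
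Define
$$k_m=\lceil3/\delta\rceil\cdot\Big\lceil\frac{m+1}{2^{m-2}\varepsilon}\Big\rceil\le\frac{32(m+1)}{2^{m/2}\,\varepsilon}.$$
Iterating the previous inequality shows that $F(H_i)\le2^{-m-1}F(H_{i+k_m})$.

Group the indices by their residue modulo $k_m$. Let $\Gamma_i$ be the sum of $g_j$ over the indices $j<i$ in the group of $i$. Then
$$\Gamma_i\le2^m\varepsilon F(H_i)\sum_{t\ge1}2^{-(m+1)t}\le\varepsilon F(H_i).\tag{5}$$

**Building one tree per group.** Start with $T=\{s\}$ and take the indices of the group in increasing order. For index $i$, let $u$ be the last vertex of $P_i$ that is already in $T$, and add the rest of $P_i$. The tree changes only finitely often, and we extend the final tree to a spanning tree.

Write $d_\mu$ for the $\ell_\mu$-distance from $s$ in $G$. We show by induction that, just before step $i$,
$$\ell_\mu(T[s,v])\le d_\mu(v)+\Gamma_i\quad\text{for all }v\in T\text{ and }0<\mu\le\mu_i.$$
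This holds at the first step. Assume it at step $i$, and let $v$ be $u$ or a later vertex of $P_i$. Applying the hypothesis to $u$ gives
$$\ell_\mu(T[s,v])\le\ell_\mu(P_i[s,v])+\Gamma_i.\tag{6}$$
Moreover,
$$\ell_\mu(P_i[s,v])\le\ell_{\mu_i}(P_i[s,v])+\mu_iw(P_i)\le d_{\mu_i}(v)+g_i\le d_\mu(v)+g_i.$$
This proves the hypothesis for the next index of the group.

By (6) with $\mu=\mu_i$, replacing $P_i$ by the tree path raises the value of ray $i$ by at most $\Gamma_i$. With (4) and (5), the new ray has value at most $(1+3\varepsilon)F(H)$. The number of trees is at most $1+\sum_mk_m=O(1/\varepsilon)$. ∎

## B Proof of Lemma 4

### B.1 Unweighted graphs

**Lemma 5.** Let $K$ be a graph with at most $n$ nodes, each with a priority, and let $h\ge1$ be an integer. Let $b(v)$ be the highest priority within $h$ edges of $v$. Then $K$ contains a forest in which every node $v$ is within $2\sqrt{nh}$ edges of a node of priority at least $b(v)$.

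*Proof.* Let $Q_v$ be a shortest path from $v$ to a node of priority $b(v)$. It has at most $h$ edges. Order the nodes by increasing $b(v)$, then by decreasing length of $Q_v$, then arbitrarily, and denote this order by $\prec$. If $Q_v$ has an edge, then its second node comes after $v$ in the order.

We shall *buy* some of the paths $Q_v$. The components formed by the bought edges, including single nodes, are called *blocks*. The *top* of a block is its greatest node $z$. The *exit* of the block is the first edge of $Q_z$, if there is one. An exit leads to a block with a greater top.

Put $D=\lfloor\sqrt{nh}\rfloor$. A *run* is a sequence of $D+1$ blocks, each reached by the exit of the previous one. A run with first top $x$ is *bad* if none of its blocks contains a node of priority at least $b(x)$.

Process the nodes $z$ in increasing order. If some bad run ends in a block with top $z$, record one such run and buy $Q_z$.

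**Claim 3.** After $z$ is processed, no bad run ends at a top $\preceq z$.

*Proof.* We use induction, and may assume that $Q_z$ is bought. This creates a block $Z\supseteq Q_z$ and leaves the other blocks unchanged. Consider a run that ends at a top $\preceq z$. If it avoids $Z$, then it existed before and ends at a top $\prec z$, so it is not bad. If it includes $Z$, then it contains a node of priority $b(z)$ and its first top is $\preceq z$. Again it is not bad. ∎

**Claim 4.** No node is a top in two recorded runs.

*Proof.* Suppose $x$ is a top in the runs recorded at $z$ and $z'$, where $z\prec z'$. Let $B_0\ni x,\dots,B_r\ni z$ be the final part of the first run. Let $B_i$ be the first of these blocks that meets a bought path $Q_{z''}$ with $z\preceq z''\prec z'$. It exists because $Q_z$ meets $B_r$.

When the second run is recorded, $B_0,\dots,B_{i-1}$ are unchanged and have tops $\prec z'$. The second run therefore passes through them and includes the block that contains $B_i$. This block contains a node of priority $b(z'')$. Since $z''\succeq x$, and the first top of the second run is $\preceq x$, that run is not bad. This is a contradiction. ∎

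By Claim 4, at most $n/(D+1)$ paths are bought, and they have at most $\sqrt{nh}$ edges in total. Take a spanning tree of bought edges in each final block, together with all exits. This is a forest, because each block has at most one exit and exits increase the top.

Follow exits from the block of a node $v$. If $D$ steps are possible, then by Claim 3 the resulting run contains a node of priority at least $b(v)$. Otherwise we stop at a top $z$ with $p(z)=b(z)\ge b(v)$. The forest path to the node found uses at most $D$ exits and at most $\sqrt{nh}$ bought edges. ∎

### B.2 General costs

We contract edges one cost class at a time, as in [13]. The logarithmic saving comes from the choice of boundaries between classes. For large $n$, put
$$B=\lfloor n^{1/3}/\ln^3n\rfloor,\qquad\Delta=\lceil\ln^2n\rceil,\qquad\beta=\frac n{\ln(B/2)}=(3+o(1))\frac n{\ln n}.$$

**Choosing thresholds.** Let $S$ be a minimum-cost spanning tree, and define
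$$\psi(\theta)=\frac1\theta\sum_{e\in S,\;c(e)\le\theta}c(e).$$
Each edge of $S$ contributes exactly 1 to $\int_0^\infty\psi(\theta)\,d\theta/\theta$, so this integral equals $n-1$. Hence every interval $[2\theta,B\theta]$ contains a point where $\psi\le\beta$.

We can therefore choose $\theta_0<\dots<\theta_t$ with $\psi(\theta_i)\le\beta$ and $\theta_i\le B\theta_{i-1}$. We take $\theta_0>0$ below every edge cost and $\theta_t$ above every edge cost and every distance.

Let $K_i$ be the multigraph obtained from $G$ by contracting all edges of cost at most $\theta_{i-1}$ and deleting all edges of cost above $\theta_i$. A contracted node takes the highest priority of its members. The edges of $S$ with cost in $(\theta_{i-1},\theta_i]$ form a maximal forest $S_i$ of $K_i$.

**One class.** We partition $S_i$ into connected clusters, each of diameter less than $2\Delta$ edges. A component with fewer than $\Delta$ nodes is one cluster. Root any other component, and repeatedly cut off a lowest subtree with at least $\Delta$ nodes. Each such subtree has height less than $\Delta$. Join any final remainder, which has fewer than $\Delta$ nodes, to an adjacent cluster.

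Contract the clusters in $K_i$ and apply Lemma 5 with $h=B$. Extend the result to a maximal forest, and restore the edges of $S_i$ inside the clusters. This gives a maximal forest $T_i$ of $K_i$ with two properties.

1. At most $|E(S_i)|/\Delta$ of its edges lie outside $S$. Indeed, a component with $\nu\ge\Delta$ nodes has at most $\nu/\Delta$ clusters, and so receives at most $(\nu-1)/\Delta$ edges between clusters.
2. If nodes $u$ and $v$ are within $B$ edges in $K_i$, then in $T_i$ the node $u$ is within $2\Delta(2\sqrt{nB}+1)\le6\Delta\sqrt{nB}$ edges of a node of priority at least $p(v)$.

**Combining the classes.** The union $T=T_1\cup\dots\cup T_t$ is a spanning tree of $G$. The edges of $T_1,\dots,T_{i-1}$ connect the vertices within each node of $K_i$. By property 1 and the choice of $\theta_{i-1}$, their total cost is at most $(\beta+n/\Delta)\theta_{i-1}$.

Take vertices $u\ne v$, and choose $i$ with $\theta_{i-1}<d(u,v)\le\theta_i$. A least-cost $u$–$v$ path has no edge of cost above $\theta_i$, and at most $B$ edges of cost above $\theta_{i-1}$. So the nodes of $u$ and $v$ are within $B$ edges in $K_i$.

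By property 2, there is a vertex $y$ with $p(y)\ge p(v)$ such that $T[u,y]$ has at most $6\Delta\sqrt{nB}$ edges of $T_i$, and otherwise only edges of earlier classes. Each edge of $T_i$ costs at most $B\theta_{i-1}$. Hence
$$d_T(u,y)\le\Big(\beta+\frac n\Delta+6\Delta\sqrt n\,B^{3/2}\Big)\theta_{i-1}\le(3+o(1))\frac n{\ln n}\,d(u,v).\qquad∎$$
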